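\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tod}{\stackrel{\rm d}{\rightarrow}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{The Bahadur--Kiefer representation for GARCH sequences at the boundary of stationarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sample median of a GARCH$(p,q)$ sequence whose Lyapunov exponent is zero or tends to zero. At the boundary the median converges in law, without normalization, to a nondegenerate limit. For symmetric innovations this limit is a transformed Cauchy variable. We obtain a Bahadur--Kiefer representation with Kiefer's exponent $1/4$, the limit law of its remainder, and an integral test for the almost sure growth of the median.
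\end{abstract}
\noindent{\bf Keywords:} sample median, nonstationary GARCH, Bahadur representation, null recurrence, local time

\section{Introduction}
The GARCH$(p,q)$ model of Engle \cite{Engle} and Bollerslev \cite{Boll} is given by
\begin{equation}\label{garch}
X_k=\sigma_k\varepsilon_k,\qquad
\sigma_k^2=\delta+\sum_{i=1}^p\beta_i\sigma_{k-i}^2+\sum_{j=1}^q\alpha_jX_{k-j}^2,\qquad k\ge1 .
\end{equation}
Here $p\ge0$, $q\ge1$, and $\varepsilon_k$, $k\in\mathbb Z$, are i.i.d.\ with distribution function $H$ and density $h$. We take the initial values $\sigma_k^2,X_k^2$, $k\le0$, to be fixed nonnegative numbers. Let $\tilde\sigma_k^2$ solve (\ref{garch}) with $\delta=0$ and all initial values equal to one. The top Lyapunov exponent of the model is the almost sure limit
$$\gamma=\lim_{n\to\infty}n^{-1}\log\tilde\sigma_n^2 .$$
By \cite{BP}, the equations have a stationary solution exactly when $\gamma<0$.

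Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$, and let $Q_n(y)=\inf\{x:F_n(x)\ge y\}$. For an i.i.d.\ sample with continuous distribution function $F$ and quantile function $Q$, Bahadur \cite{Bah} and Kiefer \cite{K67,K70} studied the difference
\begin{equation}\label{classical}
n\{F(Q_n(y))-y\}-n\{y-F_n(Q(y))\}.
\end{equation}
Each term has order $n^{1/2}$, while the difference has order $n^{1/4}$. Kulik \cite{Kulik} took up this representation for GARCH sequences, using the martingale decomposition of Wu \cite{Wu} and the strong approximation of Berkes and Horv\'ath \cite{BH}. See \cite{BK} for augmented GARCH models. All of this work assumes stationarity, without which there is no marginal distribution to estimate.

One quantile, however, does not need stationarity. Put $y_0=H(0)$. Since $X_k$ has the sign of $\varepsilon_k$, the $y_0$-quantile of every $X_k$ is zero, whatever the coefficients are. For symmetric innovations it is the median. It is therefore natural to ask whether $Q_n(y_0)$ still estimates this quantile when $\gamma$ reaches zero, and what is then left of the Bahadur--Kiefer representation. We have not found this question in the literature.

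The answer comes from a coincidence of two scales. The number of negative observations differs from $ny_0$ by a quantity of order $n^{1/2}$, and $Q_n(y_0)$ is found by passing over that many observations, starting from the origin. When $\gamma=0$, the sequence $\log\sigma_k^2$ resembles a reflected random walk, so a bounded interval also contains of the order of $n^{1/2}$ observations. We shall prove that $Q_n(y_0)$ accordingly has a nondegenerate limit law without any normalization. For example, if $X_k=\varepsilon_k(1+X_{k-1}^2)^{1/2}$ with standard Cauchy innovations, then
\begin{equation}\label{sinh}
Q_n(1/2)\tod\sinh(\pi\Xi/4),\qquad \Xi\ \mbox{standard Cauchy}.
\end{equation}
We also describe the transition through the window $\gamma\asymp n^{-1/2}$. Further, we show that (\ref{classical}) survives at $\gamma=0$ with the same order $n^{1/4}$. For this the first factor $n$ has to be replaced by a multiple of $\sum_{k\le n}1/\sigma_k$, the sum whose variance is central in \cite{Kulik}.

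The closest result on medians that we know is that of Mizera and Wellner \cite{MW}. They characterized consistency for independent, non-identically distributed observations, and the comparison of the two counts above underlies their criterion. Work on nonstationary GARCH models, such as \cite{JR,LPW,FZ}, concerns inference on the coefficients. The near-integrated models of \cite{BHK} have $\alpha_1+\beta_1\to1$, which is a different boundary. Recurrence and invariant measures of critical affine recursions are studied in \cite{BBE,BPP,ABP}, and the tails of these measures in \cite{Bur,GMX}. For near-critical products of random matrices see \cite{CLR}.

Our proofs need the joint behaviour of the signs and of the occupation times of the volatility. We get it from an exact reflection formula, built on the martingale correction of the logarithm of a matrix product. That correction is a known device, cf.\ \cite{Hen,BQ}. First and second order limit laws for occupation times go back to Darling and Kac \cite{DK} and Dobrushin \cite{Dob}; see \cite{HL} for the general theory. From this theory we borrow the use of bounded solutions of the Poisson equation \cite{Nev} and of Knight's theorem \cite[Chapter XIII]{RY}.

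Below, $c$ and $C$ are positive constants whose values may change from line to line. We write $\gamma^-=\max(-\gamma,0)$, and $\langle\cdot\rangle$ for predictable quadratic variation.

\section{Statement of results}
We assume throughout:
\begin{itemize}
\item[(G)] The numbers $\delta,\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_p$ are positive, and the polynomials $\sum_j\alpha_jt^j$ and $1-\sum_i\beta_it^i$ have no common complex zero.
\item[(H)] The density $h$ is bounded, continuous and positive, and $\E|\varepsilon_1|^t<\infty$ for some $t>0$.
\end{itemize}
From now on $\alpha_j,\beta_i$ are \emph{critical} coefficients, that is, their Lyapunov exponent is zero. The \emph{model with exponent $\gamma$} is (\ref{garch}) with coefficients $e^{j\gamma}\alpha_j$ and $e^{i\gamma}\beta_i$. Its Lyapunov exponent is $\gamma$, and every model satisfying (G) and (H) arises in this way. Put
$$T_n=n\{y_0-F_n(0)\}=\sum_{k=1}^n(y_0-1_{\{\varepsilon_k\le0\}}).$$
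The following auxiliary statement supplies a substitute for the marginal distribution.

\begin{prop}\label{prop}
Let $\gamma=0$. The covariance matrix of $n^{-1/2}(\log\tilde\sigma_n^2,T_n)$ converges to a matrix $\Sigma$ with $s^2:=\Sigma_{11}>0$, and $\Sigma$ is diagonal if $h$ is even. The sequence $\sigma_{k+1}^2$ is the first coordinate of the Harris recurrent Markov chain (\ref{chain}). The $\sigma$-marginal $\mu$ of its invariant measure can be normalized so that
\begin{equation}\label{tail}
\mu(0,x]\sim4s^{-2}\log x,\qquad x\to\infty .
\end{equation}
\end{prop}
Logarithmic growth is the expected behaviour, cf.\ \cite{Bur,GMX}. We include a proof because our matrices may have zero entries and because we need the constant. Define
$$G(x)=\int\{H(x/\sigma)-H(0)\}\,\mu(d\sigma),\qquad g(x)=G'(x)=\int\sigma^{-1}h(x/\sigma)\,\mu(d\sigma).$$
The function $g$ is bounded, continuous and positive. For $x>0$ we have $G(x)=\int_0^\infty\mu(0,x/t]h(t)\,dt$, and similarly for $x<0$. By dominated convergence,
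\begin{equation}\label{Gtail}
G(x)\sim4(1-y_0)s^{-2}\log x,\qquad G(-x)\sim-4y_0s^{-2}\log x,\qquad x\to\infty .
\end{equation}
Thus $G$ is an increasing homeomorphism of $\R$ with $G(0)=0$. Let $(W_1,W_2)$ be a planar Brownian motion with covariance $\Sigma$, and put
$$\cL_\theta=\max_{0\le t\le1}\{-\theta t-W_1(t)\}.$$

\begin{thm}\label{th1}
Let $X_1,\dots,X_n$ follow the model with exponent $\gamma_n$, where $\gamma_n\to0$.
\begin{itemize}
\item[(a)] If $n^{1/2}\gamma_n\to-\infty$, then $n^{1/2}|\gamma_n|\,g(0)\,Q_n(y_0)\tod N(0,y_0(1-y_0))$.
\item[(b)] If $n^{1/2}\gamma_n\to\theta\in\R$, then for every $u\in\R$,
$$Q_n(y_0+un^{-1/2})\tod G^{-1}\left(\frac{u+W_2(1)}{\cL_\theta}\right).$$
In particular, if $h$ is even and $\theta=0$, then $2s\,G(Q_n(1/2))$ is asymptotically standard Cauchy.
\item[(c)] If $n^{1/2}\gamma_n\to+\infty$, then $|Q_n(y_0)|\to\infty$ in probability.
\end{itemize}
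In all cases $|Q_n(y)|\to\infty$ in probability for every fixed $y\in(0,1)$, $y\ne y_0$.
\end{thm}
So, for $\gamma_n\to0$, the estimator $Q_n(y_0)$ is consistent if and only if $n^{1/2}\gamma_n\to-\infty$.

To state the representation, let
$$\Lambda_n=\frac{\sum_{k=1}^n\sigma_k^{-1}}{\int\sigma^{-1}\mu(d\sigma)},\qquad
R_n(y)=\Lambda_nG(Q_n(y))-n\{y-F_n(0)\}.$$
If the volatility were constant and $\mu$ were its law, we would have $\Lambda_n=n$ and $G=F-y_0$. Then $R_n(y_0)$ would be exactly (\ref{classical}).

\begin{thm}\label{th2}
Let $\gamma=0$. For every $b>0$,
\begin{equation}\label{BKas}
\sup_{|y-y_0|\le bn^{-1/2}}|R_n(y)|=O_{a.s.}(n^{1/4}(\log n)^4).
\end{equation}
The exponent $1/4$ is exact. With $\zeta=G^{-1}(W_2(1)/\cL_0)$,
\begin{equation}\label{BKlaw}
\bigl(Q_n(y_0),\,n^{-1/4}R_n(y_0)\bigr)\tod\bigl(\zeta,\,(\kappa(\zeta)\cL_0)^{1/2}\cN\bigr).
\end{equation}
Here $\cN$ is standard normal and independent of $(W_1,W_2)$. The function $\kappa$, defined in (\ref{kappa}), is continuous, and positive on $\R\setminus\{0\}$.
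\end{thm}

\begin{thm}\label{th3}
Let $\gamma=0$ and let $\varphi$ be positive and nondecreasing. Then, almost surely,
$$\limsup_{n\to\infty}\frac{\log^+|Q_n(y_0)|}{\varphi(n)}=
\begin{cases}0&\mbox{if }\sum_n1/(n\varphi(n))<\infty,\\ \infty&\mbox{otherwise.}\end{cases}$$
\end{thm}
In particular the sequence $|Q_n(y_0)|$, although tight, exceeds every power of $n$ infinitely often.

\begin{ex}{\rm
Let $p=0$, $q=1$, $\delta=\alpha_1=1$, and let $\varepsilon_1$ be standard Cauchy. From $\E|\varepsilon_1|^t=1/\cos(\pi t/2)$, $|t|<1$, we get $\gamma=0$ and $s=\pi$. The identity
$$\int_\R\frac1{(1+x^2)^{1/2}}\,\frac{(1+x^2)^{1/2}}{\pi(1+x^2+t^2)}\,dx=\frac1{(1+t^2)^{1/2}}$$
shows that $(1+x^2)^{-1/2}dx$ is invariant for $X_k$. By uniqueness of the invariant measure and (\ref{Gtail}), $G(x)=2\pi^{-2}\,{\rm arsinh}\,x$. Theorem \ref{th1}(b) now gives (\ref{sinh}).}
\end{ex}

\begin{remark}{\rm
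In the i.i.d.\ case Kiefer's limit \cite{K67} is $|W_2(1)|^{1/2}\cN$. It has the form (\ref{BKlaw}) with $|G|$ in place of $\kappa$. At the boundary, $\kappa$ also accounts for the fluctuations of the volatility. We do not claim that the power of the logarithm in (\ref{BKas}) is optimal.}
\end{remark}

\section{Proofs of the theorems}
\subsection{A reflection formula}
We work with the model with exponent $\gamma$, $|\gamma|\le1$. Constants do not depend on $\gamma$. Let $r=\max(p,q)$ and extend the coefficients by zeros. Put $\underline\alpha=(\alpha_1,\dots,\alpha_r)^T$, $B=(\delta,0,\dots,0)^T$ and $|z|=\sum_i|z_i|$. Define $r\times r$ matrices by
$$(A(t)z)_i=(\beta_i+\alpha_it^2)z_1+z_{i+1},\qquad z_{r+1}=0,\qquad A_k=A(\varepsilon_k).$$
The vectors $Y_k$ with coordinates
$$Y_k(i)=\delta1_{\{i=1\}}+\sum_{j=i}^re^{(j-i+1)\gamma}(\beta_j\sigma_{k+i-j}^2+\alpha_jX_{k+i-j}^2)$$
satisfy
\begin{equation}\label{chain}
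Y_k=e^\gamma A_kY_{k-1}+B,\qquad Y_k(1)=\sigma_{k+1}^2 .
\end{equation}
We write $P_\gamma$ for the transition kernel, $P=P_0$, and $\PP_z,\E_z$ when $Y_0=z$.

By (G) there is $C_0\ge1$ with $\alpha_{i+1}\le C_0\alpha_i$ and $\beta_{i+1}\le C_0\beta_i$ for all $i$. The cone
$$\cK=\{z\in[0,\infty)^r\setminus\{0\}:z_{i+1}\le C_0z_i\mbox{ for }i<r\}$$
contains $B$ and $\underline\alpha$, and $A(t)$ preserves it for $t\ne0$. On $\cK$ we have $z_1\le|z|\le Cz_1$. The chain lives on the closed set $\cS=\{z\in\cK:z_1\ge\delta\}$. With $D_k=C(\varepsilon_k^2+\varepsilon_k^{-2})\ge2$,
\begin{equation}\label{D}
D_k^{-1}|z|\le(A_kz)_i\le|A_kz|\le D_k|z|,\qquad z\in\cK,\ i\le r .
\end{equation}
By (H) we can fix $\eta\in(0,1/4)$ with $\E D_1^{2\eta}<\infty$.

\begin{lem}\label{lemV}
There is a continuous function $V$ on $\cK$, nonnegative on $\cS$, such that for $t>0$ and $z,z'\in\cK$,
$$V(tz)=V(z)+\log t,\qquad |V(z)-\log|z||\le C,\qquad \E V(A_1z)=V(z),$$
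\begin{equation}\label{incr}
\E\log\Bigl(1+D_1^{-2}\frac{|z'|}{|z|}\Bigr)\le V(z+z')-V(z)\le\E\log\Bigl(1+D_1^{2}\frac{|z'|}{|z|}\Bigr).
\end{equation}
\end{lem}
\pf Let $d(z,z')=\max_{i,j}\log\{z_iz'_j/(z_jz'_i)\}$ be Hilbert's projective distance, and let $\Delta_n$ be the $d$-diameter of $A_n\cdots A_1\cK$. By (\ref{D}), $\Delta_1\le4\log D_1$. No $A_k$ expands $d$. A product of $r$ of these matrices has positive entries, so it contracts $d$ by a factor smaller than one \cite{Bir}. Independence gives $\E\Delta_n\le Ce^{-cn}$.

It follows that the unit vectors of $A_k\cdots A_{k-m}\cK$ shrink to a single vector $\Theta_k$ as $m\to\infty$. The sequence $\Theta_k$ is stationary and ergodic, and $\Theta_k=A_k\Theta_{k-1}/|A_k\Theta_{k-1}|$. By (\ref{D}) we have, coordinatewise,
\begin{equation}\label{compare}
D_1^{-2}A_1z/|z|\le A_1z'/|z'|\le D_1^2A_1z/|z| .
\end{equation}
Hence, for the critical coefficients,
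\begin{equation}\label{homog}
\bigl|\log\tilde\sigma_{n+1}^2-\log|A_n\cdots A_1\Theta_0|\bigr|\le C\log D_1 ,
\end{equation}
and criticality means that $\E\log|A_1\Theta_0|=0$.

Put $V_n(z)=\E\log|A_n\cdots A_1z|$. Unit vectors at distance $d$ have coordinate ratios in $[e^{-d},e^d]$. Comparing the direction of $A_n\cdots A_1z$ with $\Theta_n$, we get $|V_{n+1}-V_n|\le\E\Delta_n$ for $n\ge1$. Also $|V_1(z)-\log|z||\le\E\log D_1$. So $V_n$ converges uniformly. The limit is continuous and has the first three properties, and (\ref{incr}) follows from (\ref{compare}). Adding a constant makes it nonnegative on $\cS$. \eop

Let $\xi(z,t)=V(A(t)z)-V(z)$ and
$$\xi_k=\xi(Y_{k-1},\varepsilon_k),\qquad \ell_k=V(Y_k)-V(e^\gamma A_kY_{k-1}).$$
With $M_n=\sum_{k=1}^n\xi_k$ and $L_n=\sum_{k=1}^n\ell_k$ we obtain the reflection formula
\begin{equation}\label{refl}
V(Y_n)=V(Y_0)+n\gamma+M_n+L_n .
\end{equation}
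Here $M_n$ is a martingale and $L_n$ is increasing. Lemma \ref{lemV} and the bounds $\log(1+x)\le Cx^{\eta/j}$, $j=1,2$, give
\begin{equation}\label{bounds}
|\xi_k|\le C\log D_k,\qquad 0<\ell_k\le C\log D_k,\qquad \E_z(\ell_1+\ell_1^2)\le C|z|^{-\eta}.
\end{equation}
The function $\psi_\gamma(z)=\E_z\ell_1$ is positive and jointly continuous in $(\gamma,z)$. We write $\psi=\psi_0$.

The functions
$$v(z)=\E\xi(z,\varepsilon_1)^2,\qquad w(z)=\E\,\xi(z,\varepsilon_1)(y_0-1_{\{\varepsilon_1\le0\}})$$
are continuous and homogeneous of degree zero. Since $A(t)z=A(0)z+t^2z_1\underline\alpha$, inequality (\ref{incr}) shows that $\xi(z,t)$ is strictly increasing in $t^2$. By compactness, $v\ge v_0>0$.

By (\ref{homog}), $\log\tilde\sigma_{n+1}^2$ differs from the martingale $\sum_{k=1}^n\xi(\Theta_{k-1},\varepsilon_k)$ by at most $C\log D_1$. Therefore $\Sigma$ exists, with
$$s^2=\E v(\Theta_0)>0,\qquad \Sigma_{12}=\E w(\Theta_0),\qquad \Sigma_{22}=y_0(1-y_0).$$
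If $h$ is even then $w=0$. This is the first assertion of Proposition \ref{prop}.

\begin{lem}\label{lemdir}
Let $\phi$ be continuous on $\cK$ and homogeneous of degree zero. Let $\epsilon(m,R)$ be the supremum of $\E_z|\phi(Y_m)-\phi(A_m\cdots A_1z')|$ over $|z|\ge R$, $z'\in\cK$ and $|\gamma|\le1$. Then $\lim_{m\to\infty}\lim_{R\to\infty}\epsilon(m,R)=0$.
\end{lem}
\pf The vector $Y_m-e^{m\gamma}A_m\cdots A_1z$ is bounded by a finite random variable that does not depend on $z$ or $\gamma$. Also $|A_m\cdots A_1z|\ge|z|/(D_1\cdots D_m)$. So the directions of $Y_m$ and $A_m\cdots A_1z$ merge as $R\to\infty$. The latter is within distance $\Delta_m$ of the direction of $A_m\cdots A_1z'$. It remains to note that $\phi$ is bounded and uniformly continuous on unit vectors. \eop

\subsection{Occupation bounds}
\begin{lem}\label{lemsmall}
There is a ball $\cB\subset\cS$ with the following property. For every bounded $\cC\subset\cS$ there are $m\geq 1$ and $c>0$ such that $P^m(z,\cdot)\ge c\,{\rm Leb}(\cdot\cap\cB)$ for all $z\in\cC$.
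\end{lem}
\pf Put $A_*=A(0)$. For $\gamma=0$ we have $Y_k=A_*Y_{k-1}+B+X_k^2\underline\alpha$. If $z\in\cK$ and $A_*z\ne0$, then $A_*z\in\cK$, and (\ref{incr}) gives $V(z)=\E V(A_1z)\ge V(A_*z)+c$. Since $\cK$ spans $\R^r$, it follows that $A_*^n\to0$. Let $z_*=(I-A_*)^{-1}B$.

The vectors $\underline\alpha,A_*\underline\alpha,\dots,A_*^{r-1}\underline\alpha$ are linearly independent. Otherwise some left eigenvector of $A_*$ would annihilate $\underline\alpha$. Such a vector is proportional to $(t^{r-1},\dots,t,1)$, with $t^r=\sum\beta_it^{r-i}$ and $\sum\alpha_it^{r-i}=0$. Here $t\ne0$ because $\alpha_r+\beta_r>0$, and then $1/t$ is a common zero excluded by (G).

By (H), for each $m$ the density of $(X_1^2,\dots,X_m^2)$ is bounded below on $(0,1)^m$, uniformly for bounded $Y_0=z$. Hence $Y_r$ has a density bounded below on the translate by $A_*^rz$ of a fixed open parallelepiped. For $z$ in a neighbourhood of $z_*$, these translates contain a common ball $\cB$. Finally, take $m$ large and $X_1^2,\dots,X_m^2$ small. This shows that $Y_m$ lies in that neighbourhood with probability bounded below, uniformly in $z\in\cC$. \eop

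Put $U_a=e^{-aV}$. On $\cS$ we have $U_a\le1$, and $c|z|^{-a}\le U_a(z)\le C|z|^{-a}$ uniformly in $0<a\le1$.

\begin{lem}\label{lemocc}
There are $a_0\in(0,\eta]$ and a set $\cC=\{z\in\cS:|z|\le R_0\}\supset\cB$ such that, with $U=U_{a_0}$, the following bounds hold for $0<a\le a_0$ and $-1\le\gamma\le v_0a/16$:
\begin{equation}\label{drift}
ca^2U_a\le P_\gamma U_a-U_a+CaU,\qquad cU\le P_\gamma U-U+C1_\cC,
\end{equation}
\begin{equation}\label{occ}
\sup_z\E_z\sum_{k=0}^{n-1}U_a(Y_k)\le Ca^{-2}+Ca^{-1}(n^{1/2}+n\gamma^-).
\end{equation}
For $\gamma=0$, the time $\tau=\min\{k\ge1:Y_k\in\cC\}$ is $\PP_z$-a.s.\ finite for every $z$, and
\begin{equation}\label{exc}
\sup_z\E_z\sum_{k=0}^{\tau-1}U_a(Y_k)\le Ca^{-2}.
\end{equation}
\end{lem}
\pf Let $J=V(Y_1)-V(Y_0)=\gamma+\xi_1+\ell_1$. By (\ref{bounds}), $|J|\le C\log D_1$. We take $a_0$ so small that $\E_z(1+|J|^3)e^{a_0|J|}\le C$. Also
$$\E_zJ^2\ge{\rm Var}_zJ\ge v(z)/2-\E_z\ell_1^2\ge v_0/2-C|z|^{-\eta}.$$
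Use $e^{-x}\ge1-x+x^2/2-x^3/6$, and decrease $a_0$ if necessary. This gives
$$\frac{P_\gamma U_a}{U_a}-1\ge\frac{v_0a^2}4-a\gamma-Ca^3-Ca|z|^{-\eta}\ge\frac{v_0a^2}8-Ca|z|^{-\eta}.$$
Both parts of (\ref{drift}) follow, for $R_0$ large.

Next we claim that
\begin{equation}\label{visits}
\sup_z\E_z\sum_{k=0}^{n-1}1_\cC(Y_k)\le C(n^{1/2}+n\gamma^-).
\end{equation}
Since $Y_k$ increases with $\gamma$, we may assume $\gamma\le0$. By the strong Markov property we may assume $z\in\cC$. As $V\ge0$ and $V\psi_\gamma$ is bounded,
$$P_\gamma V^2-V^2=2V(\gamma+\psi_\gamma)+\E_zJ^2\le C .$$
So $\E_zV(Y_n)\le Cn^{1/2}$, and (\ref{refl}) gives $\E_zL_n\le Cn^{1/2}+n\gamma^-$. Since $1_\cC\le C\psi_\gamma$, the claim follows.

Summing (\ref{drift}) along the chain up to time $n$ and using (\ref{visits}) gives (\ref{occ}). Summing up to time $\tau\wedge n$ gives (\ref{exc}). By (\ref{exc}), $V(Y_n)\to\infty$ on $\{\tau=\infty\}$. On the other hand $\psi\le CU$, so $\E_zV(Y_{n\wedge\tau})\le V(z)+C$. Fatou's lemma shows that $\tau<\infty$ a.s. \eop

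\subsubsection{Proof of Proposition \ref{prop}}
Let $\gamma=0$. By Lemmas \ref{lemsmall} and \ref{lemocc}, $\cC$ is a small set which is reached almost surely from every point. So the chain is Harris recurrent. We use the following facts about such chains \cite[Chapter 10 and Theorem 17.3.2]{MT}. There is a $\sigma$-finite invariant measure $\nu$, unique up to a factor. It is finite on small sets, and hence here on bounded sets. Its restriction to $\cC$ is invariant for the chain observed on $\cC$, and
\begin{equation}\label{kac}
\nu(f)=\int_\cC\E_z\sum_{k=0}^{\tau-1}f(Y_k)\,\nu(dz).
\end{equation}
Finally, for $f,f'\in L^1(\nu)$ with $\nu(f')\ne0$, and for every starting point,
\begin{equation}\label{hopf}
\sum_{k<n}f(Y_k)\Big/\sum_{k<n}f'(Y_k)\to\nu(f)/\nu(f')\quad\mbox{a.s.}
\end{equation}
By (\ref{exc}) and (\ref{kac}), $\nu(U_a)<\infty$ for all $a>0$. We normalize $\nu$ by
$$\nu(\psi)=1,$$
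and let $\mu$ be its image under $z\mapsto z_1^{1/2}$. It remains to prove (\ref{tail}).

By (\ref{bounds}), as $a\to0$,
$$PU_a-U_a=U_a\{-a\psi+a^2v/2+O(a^2|z|^{-\eta/2})+O(a^3)\}.$$
The left side has $\nu$-integral zero, so
$$\nu(U_a\psi)=\tfrac12a\,\nu(U_av)+O(a)+O(a^2\nu(U_a)).$$
Since $\nu(U_a\psi)\to1$ and $v\ge v_0$, we get $\nu(U_a)=O(1/a)$ and $a\nu(U_av)\to2$. For fixed $m$, invariance gives
$$a\nu(U_av)=a\nu(P^m(U_av))=a\nu(U_aP^mv)+o(1).$$
Lemma \ref{lemdir} with $z'=\Theta_0$ shows that $|P^mv(z)-s^2|\le\epsilon(m,R)$ for $|z|\ge R$. The set $\{|z|<R\}$ contributes $O(a)$. Therefore $a\nu(U_a)\to2/s^2$. By Karamata's Tauberian theorem, $\nu(V\le t)\sim2t/s^2$. As $V(z)=\log z_1+O(1)$, this is (\ref{tail}). \eop

\subsection{Local time and the proof of Theorem \ref{th1}}
In this subsection $\gamma=\gamma_n\to0$ and $b_n=n^{1/2}+n\gamma_n^-$. The starting points $Y_0$ stay bounded. Call a function $f$ on $\cS$ \emph{decaying} if it is continuous and $|f|\le CU_a$ for some $a>0$.

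\begin{lem}\label{lemratio}
If $f$ is decaying, then $\sum_{k<n}f(Y_k)=\nu(f)L_n+o_P(b_n)$.
\end{lem}
\pf Let $\nu_n$ be the random measure given by $\nu_n(f)=b_n^{-1}\sum_{k<n}f(Y_k)$. By (\ref{occ}), $\E\nu_n(U_a)$ is bounded in $n$ for each $a>0$. So the $\nu_n$ are tight in the vague topology. Let $\nu_\infty$ be a limit in law along a subsequence. Since $U_a/U_{a/2}\to0$ at infinity, along this subsequence $\nu_n(f)\tod\nu_\infty(f)$ for every decaying $f$.

Let $\phi$ be continuous with compact support. The martingale $\sum_{k<n}\{\phi(Y_{k+1})-P_{\gamma_n}\phi(Y_k)\}$ has variance $O(b_n)$, so $\nu_n(P_{\gamma_n}\phi-\phi)\to0$ in probability. The functions $P_{\gamma_n}\phi$ and $\psi_{\gamma_n}$ are bounded by $CU$ and converge locally uniformly. Hence
$$|P_{\gamma_n}\phi-P\phi|+|\psi_{\gamma_n}-\psi|\le o(1)\,U_{a_0/2}.$$
We conclude that $\nu_\infty(P\phi)=\nu_\infty(\phi)$ a.s. Letting $\phi$ run through a countable determining family, we see that $\nu_\infty$ is a.s.\ invariant for $P$. By uniqueness, $\nu_\infty=\nu_\infty(\psi)\nu$.

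This holds for every subsequential limit, so $\nu_n(f)-\nu(f)\nu_n(\psi_{\gamma_n})\to0$ in probability. Finally, $L_n-\sum_{k<n}\psi_{\gamma_n}(Y_k)$ is a martingale with variance $O(b_n)$, by (\ref{bounds}) and (\ref{occ}). \eop

\begin{lem}\label{lemfclt}
The processes $n^{-1/2}(M_{[nt]},T_{[nt]})$ converge weakly to $(W_1,W_2)$, and
$$L_n=L_n^*+o_P(n^{1/2}),\qquad\mbox{where }L_n^*=\max_{0\le j\le n}(-j\gamma_n-M_j).$$
\end{lem}
\pf Lindeberg's condition follows from (\ref{bounds}). The conditional covariances of the increments are $v(Y_{k-1})$, $w(Y_{k-1})$ and $y_0(1-y_0)$. For $\phi=v$ or $w$ and $k\ge m$, conditioning at time $k-m$ gives
$$\E|\phi(Y_k)-\phi(\Theta_k)|\le\epsilon(m,R)+C\,\PP(|Y_{k-m}|<R).$$
By (\ref{occ}), the last probabilities sum over $k\le nt$ to $O(b_n)=o(n)$. Lemma \ref{lemdir} and the ergodic theorem give $n^{-1}\sum_{k<nt}\phi(Y_k)\to t\,\E\phi(\Theta_0)$ in probability. The martingale invariance principle now applies.

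By (\ref{refl}) and $V\ge0$, we have $L_n\ge L_n^*-V(Y_0)$. Conversely, for large $n$ let $j$ be the last index below $n$ with $V(Y_j)\le n^{1/4}$. Then $L_j\le n^{1/4}+L_n^*$, and so
$$L_n\le L_n^*+n^{1/4}+\max_{k\le n}\ell_k+\sum_{k=1}^n\ell_k1_{\{V(Y_{k-1})>n^{1/4}\}}.$$
By (\ref{bounds}) the maximum is $O_P(\log n)$, and the last sum has mean at most $Cn\exp(-\eta n^{1/4})$. \eop

\noindent{\it Proof of Theorem \ref{th1}.} Put
$$I_k(x)=1_{\{X_k\le x\}}-1_{\{X_k\le0\}},\qquad N_n(x)=\sum_{k=1}^nI_k(x),\qquad f_x(z)=H(xz_1^{-1/2})-H(0).$$
Then
\begin{equation}\label{inv}
Q_n(y)\le x\iff N_n(x)\ge T_n+n(y-y_0).
\end{equation}
The function $f_x$ is decaying, with $|f_x|\le C|x|U$ and $\nu(f_x)=G(x)$. The martingale $N_n(x)-\sum_{k<n}f_x(Y_k)$ has variance at most $C|x|b_n$. By Lemma \ref{lemratio},
\begin{equation}\label{Nn}
N_n(x)=G(x)L_n+o_P(b_n).
\end{equation}
Moreover $\E|N_n(x)|=O(b_n)=o(n)$, which with (\ref{inv}) proves the assertion on $y\ne y_0$.

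In case (b), Lemma \ref{lemfclt} gives $n^{-1/2}(L_n,T_n)\tod(\cL_\theta,W_2(1))$, and $\cL_\theta>0$ a.s. By (\ref{inv}) and (\ref{Nn}), for all but countably many $x$,
$$\PP(Q_n(y_0+un^{-1/2})\le x)\to\PP(G(x)\cL_\theta\ge W_2(1)+u).$$
If $h$ is even, then $2W_2(1)$ is standard normal and $\cL_0/s$ is the modulus of an independent standard normal variable. Their ratio is standard Cauchy.

In case (a), $L_n/(n|\gamma_n|)\to1$ in probability by Lemma \ref{lemfclt}. Let $x_n=x/(n^{1/2}|\gamma_n|)$. Then $x_n\to0$, so $f_{x_n}(z)=x_nz_1^{-1/2}(h(0)+o(1))$ uniformly on $\cS$. Lemma \ref{lemratio} and the variance bound above give $n^{-1/2}N_n(x_n)\to xg(0)$ in probability. Now use (\ref{inv}) and the central limit theorem for $T_n$.

For (c), note that increasing $\gamma$ increases every $|X_k|$ and leaves the signs unchanged. So $|Q_n(y_0)|$ is nondecreasing in $\gamma$. Compare with $\gamma=\theta n^{-1/2}$, apply (b), and use that $\cL_\theta\to0$ as $\theta\to\infty$. \eop

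\subsection{Almost sure behaviour of the local time}
From now on $\gamma=0$. Note that $\Lambda_n=\sum_{k<n}\lambda(Y_k)$, where $\lambda$ is the multiple of $z_1^{-1/2}$ with $\nu(\lambda)=1$.

\begin{lem}\label{lemas}
Almost surely, $\Lambda_n\ge n^{1/2}(\log n)^{-3/2}$ for all large $n$. For $\varphi$ as in Theorem \ref{th3}, $\limsup_n|T_n|/(\Lambda_n\varphi(n))$ is a.s.\ zero if $\sum1/(n\varphi(n))<\infty$, and a.s.\ infinite otherwise.
\end{lem}
\pf {\it Upper bounds.} Let $S_n=\sum_{k<n}U(Y_k)$. By (\ref{hopf}), $S_n/\Lambda_n\to\nu(U)$ a.s. For $u\ge1$ let $\rho=\min\{n:S_n>u\}$, so that $S_\rho\le u+1$. Take $a=a_0n^{-1/2}$. The first part of (\ref{drift}) gives
$$ca^2\,\E\sum_{k<\rho\wedge n}U_a(Y_k)\le1-U_a(Y_0)+Cau\le Cau .$$
By (\ref{refl}) and $\psi\le CU$, we also have $\E V(Y_{k\wedge\rho})\le Cu$ for all $k$. Since $1\le U_a+aV$, these two bounds yield
\begin{equation}\label{rho}
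\E(\rho\wedge n)\le Cun^{1/2},\qquad\mbox{and hence}\qquad\PP(S_n\le u)\le Cun^{-1/2}.
\end{equation}
The first assertion follows from the Borel--Cantelli lemma along $n=2^j$, with $u=n^{1/2}(\log n)^{-4/3}$.

Let $T_n^*=\max_{k\le2n}|T_k|$. Apply Doob's inequality to $T_{k\wedge\rho}$, $k\le n$, and to the increments after time $n$, which are independent of $S_n$. With (\ref{rho}) this gives $\E((T_n^*)^2;S_n\le u)\le Cun^{1/2}$. For $0<b\le n^{1/2}$ and $u_i=2^in^{1/2}/b$ we obtain
$$\PP(T_n^*>bS_n)\le\PP(S_n\le u_0)+\sum_{i\ge0}\PP(S_n\le u_{i+1},\,T_n^*>2^in^{1/2})\le C/b .$$
Thus $\PP(T_n^*>bS_n)\le C/b+Cn^{-1/2}$ for all $b>0$. If the series converges, then $\sum_j1/\varphi(2^j)<\infty$. Take $n=2^j$, let $b$ be an arbitrarily small multiple of $\varphi(2^j)$, and apply the Borel--Cantelli lemma.

{\it Lower bound.} We claim that for large $t$,
\begin{equation}\label{long}
\inf_{z\in\cC}\PP_z\bigl(\max_{n\le\tau}|T_n|>t\bigr)\ge c/t .
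\end{equation}
Let $v_1=\max_\cC V$ and let $b$ be large. Since $\varepsilon_1$ is unbounded, $\PP_z(V(Y_1)\ge v_1+1)\ge c$ on $\cC$.

Next start from $z$ with $v_1+1\le V(z)\le b$, and let $\rho'$ be the exit time of $V(Y_n)$ from $(v_1,b]$. Then $\rho'\le\tau$, and (\ref{exc}) with $a=1/b$ gives $\E_z\rho'\le Cb^2$. The increments of the submartingale $V(Y_n)$ are bounded in modulus by $\bar J_n=C\log D_n$. Optional stopping and Wald's identity give
$$v_1+1\le\E_zV(Y_{\rho'})\le v_1+2b\,\PP_z(V(Y_{\rho'})>b)+Cb^2\,\E(\bar J_1;\bar J_1>b).$$
The last term tends to zero. So, starting from $\cC$, the chain reaches $\{V>b\}$ before time $\tau$ with probability at least $c/b$.

Finally start from $\{V>b\}$, and let $m=[c'b^2]$ with $c'$ small. By (\ref{refl}) and Doob's inequality, $V(Y_k)>b/2$ for all $k\le m$ with probability at least $3/4$. By the central limit theorem, $|T_m|>cb$ with probability at least $1/2$. The three steps together prove (\ref{long}).

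Let $\tau_j$ be the time of the $j$th visit to $\cC$. By (\ref{hopf}), $\Lambda_{\tau_{j+1}}\le Cj$ eventually. By the first assertion, $\tau_{j+1}\le j^3$ eventually. If the series diverges, so does $\sum_j1/(j\varphi(j^3))$. By (\ref{long}) and L\'evy's conditional Borel--Cantelli lemma, for every $b>0$,
$$\max_{\tau_j\le n\le\tau_{j+1}}|T_n-T_{\tau_j}|>2bj\varphi(j^3)$$
for infinitely many $j$. For each large such $j$ there is $n\in[\tau_j,\tau_{j+1}]$ with $|T_n|>bj\varphi(j^3)\ge cb\Lambda_n\varphi(n)$. Since $b$ is arbitrary, the proof is complete. \eop

\subsection{Martingale approximation and variance bound}
Write $\|\cdot\|$ for the supremum norm on $\cS$.

\begin{lem}\label{lempois}
Let $\nu(f)=0$ and $\|f\|_*:=\sup_z\E_z\sum_{k<\tau}|f(Y_k)|<\infty$. There is a function $\hat f$, depending linearly on $f$, with $\hat f-P\hat f=f$ and $\|\hat f\|\le C\|f\|_*$.
\end{lem}
\pf Let $P_\cC(z,\cdot)=\PP_z(Y_\tau\in\cdot)$ for $z\in\cC$. With $m$ from Lemma \ref{lemsmall}, $\sum_{j=1}^mP_\cC^j(z,\cdot)\ge c\,{\rm Leb}(\cdot\cap\cB)$. So the $m$th power of $(I+P_\cC)/2$ satisfies Doeblin's condition. It follows that $I-P_\cC$ has a bounded inverse on the bounded functions on $\cC$ with $\nu$-integral zero.

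By (\ref{kac}), $f^*(z)=\E_z\sum_{k<\tau}f(Y_k)$ restricts to such a function. Solve $u-P_\cC u=f^*$ on $\cC$, and put $\hat f(z)=f^*(z)+\E_zu(Y_\tau)$ for $z\in\cS$. Then $\hat f=u$ on $\cC$. Conditioning on the first step gives $\hat f=f+P\hat f$. \eop

Put $\bar f_x=f_x-G(x)\lambda$, and let $\hat f_x$ be the solution that Lemma \ref{lempois} assigns to $\bar f_x$. Then
\begin{equation}\label{Z}
Z_n(x):=N_n(x)-G(x)\Lambda_n=K_n(x)+\hat f_x(Y_0)-\hat f_x(Y_n),
\end{equation}
where $K_n(x)$ is the martingale with increments
$$d_k(x)=\{I_k(x)-f_x(Y_{k-1})\}+\{\hat f_x(Y_k)-P\hat f_x(Y_{k-1})\}.$$
Note that $d_k(0)=0$. Define
\begin{equation}\label{kappa}
\omega_{x,x'}(z)=\E_z(d_1(x')-d_1(x))^2,\qquad\kappa(x)=\nu(\omega_{0,x}).
\end{equation}
Let $f,\bar f,\hat f$ denote the increments of $f_x,\bar f_x,\hat f_x$ between $x$ and $x'$. Since $P\hat f=\hat f-\bar f$,
\begin{equation}\label{omega}
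\omega_{x,x'}\le2|f|+2\{P(\hat f^2)-(P\hat f)^2\}\le2|f|+4\|\hat f\|\,|\bar f|+2\{P(\hat f^2)-\hat f^2\}.
\end{equation}
When this is summed along the chain up to a bounded stopping time, the last term contributes at most $2\|\hat f\|^2$ in expectation.

For $x,x'$ in a bounded interval we have $|f|+|\bar f|\le C|x'-x|U$, and so $\|\hat f\|\le C|x'-x|$. From (\ref{omega}), (\ref{occ}), (\ref{exc}) and (\ref{kac}) we get
\begin{equation}\label{var}
\sup_z\E_z\sum_{k<n}\omega_{x,x'}(Y_k)\le C|x'-x|n^{1/2},\qquad\nu(\omega_{x,x'})\le C|x'-x| .
\end{equation}
In particular $\kappa$ is finite, and it is continuous by the triangle inequality in $L^2$. Given $Y_0=z$, the state $Y_1$ depends only on $\varepsilon_1^2$. For $x\ne0$, changing the sign of a small $\varepsilon_1$ changes $I_1(x)$, and hence $d_1(x)$. Since $h>0$, this gives $\omega_{0,x}>0$ and $\kappa(x)>0$.

We record two elementary facts. First, let $\phi\ge0$ and $\sup_z\E_z\sum_{k<n}\phi(Y_k)\le b$. Ordering the indices and using the Markov property gives Khas'minskii's bounds
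\begin{equation}\label{khas}
\E\Bigl(\sum_{k<n}\phi(Y_k)\Bigr)^j\le j!\,b^j,\qquad\PP\Bigl(\sum_{k<n}\phi(Y_k)>2bt\Bigr)\le2e^{-t}.
\end{equation}
Second, $N_n$ and $G$ are nondecreasing, so for $x'\le x\le x''$,
\begin{equation}\label{mono}
Z_n(x')-\Lambda_n\{G(x'')-G(x')\}\le Z_n(x)\le Z_n(x'')+\Lambda_n\{G(x'')-G(x')\}.
\end{equation}

\subsection{Increments of the empirical process}
\begin{lem}\label{lemexp}
With $t_n=(\log n)^2$ we have $\sup_{|x|\le e^{t_n}}|Z_n(x)|=O_{a.s.}(n^{1/4}(\log n)^4)$.
\end{lem}
\pf Let $|x|\le e^{t_n}$ and $a=1/t_n$, with $n$ large. Then
$$|f_x(z)|\le\min(1,C|x|z_1^{-1/2})\le(C|x|z_1^{-1/2})^{2a}\le CU_a(z).$$
By (\ref{Gtail}), $|\bar f_x|\le CU_a+Ct_nU$. Hence $\|\hat f_x\|\le Ct_n^2$ by (\ref{exc}), and $|d_k(x)|\le Ct_n^2$. By (\ref{omega}) and (\ref{occ}),
$$\sup_z\E_z\langle K(x)\rangle_n\le Ct_n^3n^{1/2}.$$
So, by (\ref{khas}), $\langle K(x)\rangle_n\le Ct_n^3n^{1/2}\log n$ outside an event of probability $2n^{-4}$.

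Freedman's inequality \cite{Fr} states that a martingale $K$ with increments bounded by $d$ satisfies
$$\PP(|K_n|>u,\ \langle K\rangle_n\le b)\le2\exp\{-u^2/(2b+2du)\}.$$
Together with (\ref{Z}) it gives $\PP(|Z_n(x)|>Cn^{1/4}t_n^{3/2}\log n)=O(n^{-4})$, uniformly in $x$.

Apply this to $\pm e^{t_n}$ and to the $O(nt_n)$ points between them at which $nG(x)$ is an integer. Since $\Lambda_n\le Cn$, interpolation by (\ref{mono}) costs $O(1)$. The Borel--Cantelli lemma finishes the proof. \eop

\begin{lem}\label{lemequi}
On every bounded interval, the processes $n^{-1/4}Z_n$ are asymptotically equicontinuous in probability.
\end{lem}
\pf The increments $d_k(x)$ are uniformly bounded on such an interval. Rosenthal's inequality for martingales, (\ref{var}) and (\ref{khas}) give
$$\E|n^{-1/4}(Z_n(x')-Z_n(x))|^4\le C(|x'-x|^2+|x'-x|n^{-1/2}).$$
On a grid of mesh $n^{-1/2}$ the right side is at most $C|x'-x|^2$. Kolmogorov's chaining argument gives equicontinuity along the grid. By (\ref{mono}), passing to all $x$ changes the modulus of continuity of $Z_n$ by an amount controlled by the grid increments and by $C\Lambda_nn^{-1/2}=O_P(1)$. \eop

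\begin{lem}\label{lemknight}
For every fixed $x$,
$$(n^{-1/2}\Lambda_n,\ n^{-1/2}T_n,\ n^{-1/4}Z_n(x))\tod(\cL_0,\ W_2(1),\ (\kappa(x)\cL_0)^{1/2}\cN).$$
\end{lem}
\pf Since $Z_n(0)=0$, it suffices to treat $x\ne0$. By (\ref{Z}) we may replace $Z_n(x)$ by $K_n=K_n(x)$. Write $\omega=\omega_{0,x}$, which is a bounded function. Consider the martingales
$$\mathbf M_n(t)=(n^{-1/2}M_{[nt]},\ n^{-1/2}T_{[nt]},\ n^{-1/4}K_{[nt]}).$$
The brackets of the first two coordinates were found in Lemma \ref{lemfclt}. By (\ref{hopf}), $\langle K\rangle_n/\Lambda_n\to\kappa(x)$. By Lemmas \ref{lemratio} and \ref{lemfclt}, $\Lambda_n=L_n^*+o_P(n^{1/2})$. Hence, jointly with the first two coordinates,
$$n^{-1/2}\langle K\rangle_{[nt]}\tod\kappa(x)\max_{u\le t}(-W_1(u)).$$
This is convergence of processes, because they are monotone and the limit is continuous.

The brackets of $K$ with $M$ and with $T$, up to time $n$, are bounded by $C\sum_{k<n}\omega(Y_k)^{1/2}$. For every $R$ this is at most
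$$C\sum_{k<n}1_{\{|Y_k|\le R\}}+Cn^{1/2}\Bigl(\sum_{k<n}\omega(Y_k)1_{\{|Y_k|>R\}}\Bigr)^{1/2}.$$
The first term is $O_P(n^{1/2})$. By (\ref{hopf}), the sum in the second term equals $\Lambda_n\{\nu(\omega1_{\{|z|>R\}})+o(1)\}$. Letting $R\to\infty$, we see that the cross brackets are $o_P(n^{3/4})$.

The martingales $\mathbf M_n$ are bounded in $L^2$ for each $t$ and satisfy Lindeberg's condition, and their brackets converge to continuous processes. Therefore they are tight, and every limit $(W_1,W_2,K_\infty)$ is a continuous martingale whose brackets are the limits found above \cite[VI.4.13, VI.6.30, IX.1.12]{JS}.

Knight's theorem \cite[Theorem V.1.9]{RY} states that pairwise orthogonal continuous martingales with unbounded brackets are time changes, by their brackets, of independent Brownian motions. Apply it after orthogonalizing $W_1$ and $W_2$. We obtain $K_\infty(1)=W_3(\kappa(x)\cL_0)$, where $W_3$ is a standard Brownian motion independent of $(W_1,W_2)$. \eop

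\subsection{Conclusion of the proofs of Theorems \ref{th2} and \ref{th3}}
By Lemma \ref{lemas}, $|T_n|+bn^{1/2}=o(t_n\Lambda_n)$ a.s. By (\ref{Gtail}) and Lemmas \ref{lemas} and \ref{lemexp}, almost surely for large $n$,
$$N_n(e^{t_n})\ge ct_n\Lambda_n,\qquad N_n(-e^{t_n})\le-ct_n\Lambda_n .$$
So (\ref{inv}) shows that, eventually, $|Q_n(y)|\le e^{t_n}$ for all $|y-y_0|\le bn^{-1/2}$. There are a.s.\ no ties among the observations, so $|nF_n(Q_n(y))-ny|\le1$. This says that
\begin{equation}\label{RZ}
|R_n(y)+Z_n(Q_n(y))|\le1 .
\end{equation}
Now (\ref{BKas}) follows from Lemma \ref{lemexp}.

Dividing (\ref{BKas}) by $\Lambda_n$ and using Lemma \ref{lemas}, we get
\begin{equation}\label{final}
G(Q_n(y_0))=T_n/\Lambda_n+o(1)\quad\mbox{a.s.}
\end{equation}
By (\ref{Gtail}), $c\log^+|x|-C\le|G(x)|\le C\log^+|x|+C$. Thus Theorem \ref{th3} follows from (\ref{final}) and Lemma \ref{lemas}.

It remains to prove (\ref{BKlaw}). By (\ref{final}) and Lemma \ref{lemknight}, for each fixed $x$,
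\begin{equation}\label{fixed}
(Q_n(y_0),\ n^{-1/4}Z_n(x))\tod(\zeta,\ (\kappa(x)\cL_0)^{1/2}\cN).
\end{equation}
Choose a bounded interval that contains $\zeta$ with probability close to one. Divide it into finitely many short intervals whose endpoints are not atoms of $\zeta$. When $Q_n(y_0)$ falls in one of them, replace $Z_n(Q_n(y_0))$ by the value of $Z_n$ at its left endpoint, and apply (\ref{fixed}) on that event. As the mesh tends to zero, the replacement error vanishes in probability by Lemma \ref{lemequi}, and the limits converge because $\kappa$ is continuous. Hence
$$(Q_n(y_0),\ n^{-1/4}Z_n(Q_n(y_0)))\tod(\zeta,\ (\kappa(\zeta)\cL_0)^{1/2}\cN).$$
By (\ref{RZ}) and the symmetry of $\cN$, this is (\ref{BKlaw}). \eop

\end{document}
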